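# The Complexity of Clustering With Worst-Case and Label-Generated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davidson and Ravi proved that it is **NP**-complete to decide whether must-link (ML) and cannot-link (CL) constraints can be satisfied with $k\ge3$ clusters. They also observed that the problem appears easy once many constraints have been generated from the labels of random pairs of points. We determine, to first order for large $k$, how many such constraints remove the worst-case difficulty.

Let $k\ge 3$ be fixed. An adversary chooses a hidden partition of $n$ points into $k$ nearly equal classes, and any ML and CL constraints that it satisfies. Afterwards, $m$ random pairs are constrained according to their labels. If $m\ge\frac14kn(\ln k+2\ln\ln k+10)$, a polynomial time algorithm satisfies all the constraints with probability $1-o(1)$. For an absolute constant $c$, if $k>e^c$ and $m\le\frac14kn(\ln k-c)$, no such algorithm exists unless **NP** = **RP**.

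We also consider revealing individual labels. If each color of an arbitrary proper $k$-coloring is withheld independently with a fixed probability $q<1/k$, then a proper $k$-coloring can be found efficiently with high probability. The bound $1/k$ is optimal up to an absolute constant factor unless **NP** = **RP**.

**Keywords:** Clustering, Constraints, Complexity, Phase transitions.

## 1 Introduction and Summary of Contributions

### 1.1 Motivation

Algorithms such as COP-k-Means [Wagstaff et al. 2001] need a partition that satisfies every given constraint. In [Davidson and Ravi 2007], this feasibility problem is shown to be **NP**-complete. The same paper reports experiments in which random pairs of points receive an ML-constraint when their labels agree and a CL-constraint otherwise. As the number of pairs grows, the problem goes from easy to hard to easy again.

Davidson and Ravi explain the last phase by the collapse of each class into one ML-component. This takes on the order of $n\log n$ pairs, and by then there is nothing left to cluster. With $O(n)$ pairs, a constant fraction of the points appear in no pair at all. If the user supplies further constraints, those points could apparently carry any hard instance. This leads to the following problem.

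**Definition 1.1 (Augmented Feasibility, AF).** An adversary chooses a set $S$ of $n$ points, a labeling $\sigma:S\to[k]$, and a collection $C$ of ML and CL constraints satisfied by $\sigma$. The labeling must be *balanced*: each class size is within $n^{2/3}$ of $n/k$. Then $m$ pairs of distinct points are drawn independently and uniformly, and each becomes an ML or CL constraint according to $\sigma$. Given $C$ and the $m$ generated constraints, find a partition into at most $k$ clusters that satisfies all of them.

A solution always exists, and it need not equal $\sigma$. We call such a search problem **hard** if a randomized polynomial time algorithm that succeeds with probability at least $1/2$, for every choice of the adversary, would imply **NP** = **RP**.

### 1.2 Summary of Contributions

Throughout, $k$ is a constant and $n\to\infty$.

1. For every $k\ge3$, AF is efficiently solvable with probability $1-o(1)$ when $m\ge\frac14kn(\ln k+2\ln\ln k+10)$ (Theorem 3.2). The size and structure of $C$ are unrestricted.

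2. For an absolute constant $c$ and every $k>e^c$, AF is hard when $m\le\frac14kn(\ln k-c)$ (Theorem 5.1). The two bounds agree to first order as $k$ grows.

3. Suppose instead that each label is withheld independently with a fixed probability $q$, and is revealed otherwise. No balance is assumed. The problem is efficiently solvable for $q<1/k$ (Corollary 3.1). It is hard for rational $q\ge\kappa/k$, where $\kappa$ is an absolute constant (Theorem 5.1).

4. For every $k\ge3$, a linear number of generated constraints is necessary unless **NP** = **RP**. Under the same assumption, no linear number suffices for $k=2$ if $C$ may be in conjunctive normal form (CNF) (Theorem 6.1).

| Side information | Hard (large $k$) | Efficiently solvable |
|---|---|---|
| $m$ random pairs, balanced classes | $m\le\frac14kn(\ln k-c)$ | $m\ge\frac14kn(\ln k+2\ln\ln k+10)$ |
| Labels withheld with probability $q$ | $q\ge\kappa/k$ | $q<1/k$ |

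*Table 1: Complexity of Satisfying Worst-Case ML and CL Constraints*

Section 3 presents the algorithms. Section 4 develops reductions that tolerate side information, and Sections 5 and 6 apply them.

### 1.3 Earlier Work and Sources of the Methods

Planted coloring is well studied when the graph is random [Alon and Kahale 1997, Krzakala and Zdeborová 2009]. In semirandom coloring [Blum and Spencer 1995, Feige and Kilian 2001], an adversary adds edges *after* seeing the random ones, and logarithmic degree is needed. Our adversary moves first, which is essential for a linear bound.

Revealed labels are called seeds in [Basu et al. 2002] and subset advice in the literature on predictions, where they improve approximation ratios [Cohen-Addad et al. 2024]. The closest work on exact solution that we know is [Attias et al. 2025]. It gives subexponential time for bounded-width SAT when enough of a solution is revealed. Under the Exponential Time Hypothesis, it also rules out polynomial time for 3-SAT when a sufficiently small fraction is revealed. For coloring, we obtain polynomial time, and our hardness result allows all but an $O(1/k)$ fraction of the solution to be revealed.

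Several ingredients are borrowed. Our algorithm uses the autarkies of [Monien and Speckenmeyer 1985], and its analysis resembles the critical clause trees of [Paturi et al. 2005]. Protection against a small constant rate of random leakage is known for circuits [Ajtai 2011, Ananth et al. 2018]. Lemma 4.2 is a statement of that kind, proved here by group randomization in the style of [Kilian 1988]. The construction of [Ananth et al. 2018] tolerates any leakage rate below one by using large gates whose interiors do not leak. We have no such gates, since every point may leak.

Lemma 5.3 adapts the idea of simulating noisy leakage by occasional complete leakage [Duc et al. 2014]. The trees of Section 5 generalize the standard hard inputs for recursive majority. The second moment calculation for a hidden path is of the type used in [Arias-Castro et al. 2008].

## 2 Preliminary Definitions and Terminology

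We describe clusterings by labelings $S\to[k]=\{1,\dots,k\}$. Both kinds of side information will be expressed through **lists** $L(v)\subseteq[k]$ with $\sigma(v)\in L(v)$.

**Definition 2.1.** The **$(q,\rho)$-lists** of $\sigma$ are drawn independently for each point $v$. With probability $1-q$, the list is $\{\sigma(v)\}$. Otherwise it contains $\sigma(v)$, and it contains each other label independently with probability $\rho$.

Withholding labels is the case $\rho=1$. Label-generated constraints will correspond to $q=\rho=e^{-t}$, where $t=2m/(kn)$. In both cases the transition occurs when $kq\rho$ is of constant order.

A point is **settled** if its list has one element, and **open** otherwise. A **candidate** is a pair $(v,a)$ with $a\in L(v)$. It is **false** if $a\ne\sigma(v)$. Candidates of two different points **conflict** if together they violate a constraint. Distances between distributions are total variation distances.

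## 3 Efficient Algorithms

### 3.1 Overview

The open points may induce a large and dense constraint graph. Nevertheless, we show that some $O(\log n)$ of them can always be labeled without affecting the options of any other point.

### 3.2 Feasibility Given Independent Lists

Assume that the lists are independent and that, for a constant $\gamma\in(0,1]$ and every point $v$,

$$\mathbb E\,[\,|L(v)|-1\,]\ \le\ \Pr[v\text{ is settled}]-\gamma. \tag{1}$$

Let $s=1+\lceil4k^2\gamma^{-2}\ln n\rceil$. The algorithm appears in Figure 1.

> 1. Assign each settled point its label. Delete every candidate that conflicts with one of these assignments. Call the remaining candidates *live*.
> 2. **while** some point is unassigned **do**
>
>    (a) Branch over all live candidates $(u,a)$ of unassigned points. Set $U=\{u\}$ and $\tau(u)=a$.
>
>    (b) While a choice of $\tau$ conflicts with a live candidate of an unassigned point $v\notin U$, add the first such $v$ to $U$ and branch over its live labels $\tau(v)$.
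>
>    (c) Abandon a branch as soon as $|U|>s$ or two choices of $\tau$ conflict.
>
>    (d) If some branch finishes, assign its set $U$ according to $\tau$. Otherwise report failure and **stop**.

*Figure 1: Algorithm for Feasibility Given Lists*

Each iteration examines $n^{O(1)}k^s$ branches, so the running time is polynomial. A label assigned in Step 2 conflicts with no settled point, no other label assigned in that iteration, and no live candidate of a point assigned later. Hence any output is feasible.

For the analysis, define a digraph on the open points. It has an arc $u\to v$ when some live candidate of $u$ conflicts with $(v,\sigma(v))$. Such a candidate is necessarily false.

**Lemma 3.1.** *If at most $s$ points are reachable from each open point, the algorithm does not fail.*

**Proof:** In the subgraph induced by the unassigned points, take a strongly connected component $U^*$ with no incoming arc. Then $|U^*|\le s$. True candidates are live and do not conflict with each other, so there is a branch that starts in $U^*$ and follows $\sigma$. Every point added on this branch has an arc into $U^*$, and so belongs to $U^*$. The branch therefore finishes. ∎

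**Lemma 3.2.** *For each point $u$, the probability that more than $s$ points are reachable from $u$ is at most $n^{-2}$.*

**Proof:** For $a\ne\sigma(v)$, let $B(v,a)$ be the set of points $w$ such that the labels $a$ at $v$ and $\sigma(w)$ at $w$ violate a constraint. These sets do not depend on the lists.

We expose lists one at a time, starting with $L(u)$. Whenever an open point is exposed, its false candidates join a queue. Consider the first candidate $(v,a)$ in the queue. If $B(v,a)$ contains an exposed settled point, or has been completely exposed, discard $(v,a)$. Otherwise expose the first unexposed point of $B(v,a)$. Repeat until the queue is empty.

If $(v,a)$ is live, then $B(v,a)$ has no settled point, so all of $B(v,a)$ is exposed. Thus every point reachable from $u$ is exposed.

Let $X_i=-1$ if the $i$th exposed point is settled or the process has already ended. Otherwise let $X_i$ be that point's number of false candidates. Each $X_i$ lies in $[-1,k-1]$, and by (1) its mean given the past is at most $-\gamma$.

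The queue starts with fewer than $k$ entries, and exposing a settled point removes an entry. An $(s+1)$st exposure therefore requires $\sum_{i=2}^sX_i>-k$. Since $\gamma(s-1)\ge2k$, the Azuma–Hoeffding inequality bounds this probability by $\exp(-\gamma^2(s-1)/(2k^2))\le n^{-2}$. ∎

A union bound gives the following result. Its proof applies to arbitrary constraints on two points.

**Theorem 3.1.** *Fix $k$ and $\gamma$. Let $\sigma$ satisfy the ML and CL constraints $C$, and let the lists be independent and satisfy (1). With probability at least $1-1/n$, the algorithm in Figure 1 finds, in polynomial time, a labeling that satisfies $C$ and respects the lists.*

For $(q,1)$-lists, condition (1) holds with $\gamma=1-kq$.

**Corollary 3.1.** *Fix $k$ and $q<1/k$. Take any proper $k$-coloring of any $n$-node graph, and withhold each node's color independently with probability $q$. With probability at least $1-1/n$, the revealed colors can be extended to a proper $k$-coloring in polynomial time.*

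### 3.3 Feasibility Given Label-Generated Constraints

**Theorem 3.2.** *Fix $k\ge3$. If $m\ge\frac14kn(\ln k+2\ln\ln k+10)$, then AF can be solved in polynomial time with probability $1-o(1)$. The solution has exactly $k$ clusters.*

**Proof:** Put $t_1=\ln\ln k+3$, $t_2=\frac12\ln k+1$ and $m_i=\lceil t_ikn/2\rceil$. Split the generated constraints into a first batch of $m_1$, a second batch of $m_2$, and the rest.

**Step 1: Anchors.** Within each class, the ML-constraints of the first batch form a random graph of average degree $t_1+o(1)$. By [Erdős and Rényi 1960], with probability $1-o(1)$ its largest component misses a fraction $\epsilon+o(1)$ of the class, where $\epsilon<1/t_1$ solves $\epsilon=e^{-t_1(1-\epsilon)}$. In particular,
$$\epsilon<e^{1-t_1}<1/(7\ln k).$$

We may therefore assume that class $a$ contains an ML-component $A_a$ with at least $(1-1/(7\ln k))\,n/k$ points. These are exactly the components with more than $n/(2k)$ points, so the algorithm finds them, up to renaming the labels. Call their points *anchors*.

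**Step 2: Lists.** Give each point of $A_a$ the list $\{a\}$. A non-anchor $v$ also gets $\{a\}$ if the second batch has an ML-constraint between $v$ and $A_a$. Otherwise $L(v)$ consists of those $a$ for which the second batch has no constraint between $v$ and $A_a$.

Every labeling that respects these lists satisfies all second-batch constraints between anchors and non-anchors. Let $C'$ consist of $C$ and all the other generated constraints. Run Figure 1 on $C'$ with $\gamma=1/4$.

**Step 3: Analysis.** Suppose first that the size of the second batch is Poisson with mean $m_2$. The multiplicities of different pairs are then independent Poisson variables with mean at least $t_2k/n$. Conditioned on the first batch and on $C'$, the lists are independent. A non-anchor has no second-batch constraint to a given $A_a$ with probability at most
$$p=\exp\!\Big(-t_2\big(1-\tfrac1{7\ln k}\big)\Big)\le\frac1{2\sqrt k}.$$

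A false label $a$ lies in $L(v)$ only if this happens for both $A_a$ and $A_{\sigma(v)}$. Hence $\mathbb E[|L(v)|-1]\le kp^2\le1/4$, while $v$ is settled with probability at least $1-p\ge1/2$. By Theorem 3.1, the failure probability is at most $1/n$.

The Poisson size equals $m_2$ with probability $\Omega(n^{-1/2})$. So with exactly $m_2$ constraints, the failure probability is $O(n^{-1/2})$. The anchors use all $k$ labels. ∎

The $\delta$-constraint of [Davidson and Ravi 2007] is a conjunction of ML-constraints, so $C$ may include one that $\sigma$ satisfies.

## 4 Reductions That Tolerate Side Information

### 4.1 Overview

A hardness proof must supply information about a solution without knowing one. We reduce from the following **NP**-complete problem [Garey et al. 1976].

**Degree-Four 3-Colorability**

*Instance:* A graph $G$ with all degrees between one and four.

*Question:* Is $G$ 3-colorable?

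In what follows, $o(1)$ refers to the size of $G$ tending to infinity.

**Definition 4.1.** A **masked reduction** for $(k,q,\rho)$ is a polynomial time map $G\mapsto(S,C)$, with $|S|\ge|V(G)|$, together with a randomized polynomial time *simulator*, such that the following hold.

(a) If some labeling $S\to[k]$ satisfies $C$, then $G$ is 3-colorable.

(b) If $G$ is 3-colorable, there is a random labeling $\sigma$ satisfying $C$ whose $(q,\rho)$-lists are within distance $o(1)$ of the simulator's output on $G$.

**Lemma 4.1.** *Suppose there is a masked reduction for $(k,q,\rho)$, with $q,\rho$ rational. Then it is hard to satisfy constraints of the kind it produces, given $(q,\rho)$-lists. If $q=\rho=e^{-t}$ with $t>0$, then AF with such constraints is hard for $m\le tkn/2$.*

**Proof:** For the first claim, run the supposed algorithm on simulated lists and accept if its output satisfies $C$. This never accepts a graph that is not 3-colorable. It accepts a 3-colorable graph with probability at least $1/2-o(1)$.

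For the second claim, it suffices to simulate $\lfloor tkn/2\rfloor$ generated constraints, since we can run the algorithm on every prefix. Let $N=|S|$. Add unconstrained padding points until there are $n=N^3$ points, and give them known labels as evenly as possible. The resulting labeling is balanced.

With probability $1-O(N^2/n)$, no drawn pair lies inside $S$. Let $Y_{v,a}$ count the pairs joining $v\in S$ to padding points with label $a$. Each draw contributes to these counts with probability $O(N/n)$, and each count has mean $t+O(N/n)$. By Poisson approximation, the counts are jointly within distance $O(N^2/n)=o(1)$ of independent Poisson variables with mean $t$.

For such Poisson counts, put $L(v)=\{\sigma(v)\}$ if $Y_{v,\sigma(v)}>0$, and $L(v)=\{a:Y_{v,a}=0\}$ otherwise. These are $(e^{-t},e^{-t})$-lists. Conversely, the counts and constraint types can be sampled from the lists alone:

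- If $v$ is settled, its label is known, and we sample from the conditional distribution.
- If $v$ is open, its counts vanish on $L(v)$. The other counts are independent Poisson variables conditioned to be positive, and all its constraints are CL.

Finally, choose the padding endpoints uniformly within their classes, draw the remaining pairs among padding points, and shuffle the sequence. All sampling can be done with negligible error in polynomial time. ∎

### 4.2 Tolerating a Small Rate of Leakage

A **conflict system** has variables with values in $[r]$ and a set of *conflicts* $\{(x,a),(y,b)\}$ with $x\neq y$. A solution is an assignment $w$ such that no conflict has both $w(x)=a$ and $w(y)=b$. From now on, $r=432$ and $J=12r^2$.

Call a random set $\Lambda$ of variables **sparse** if $\Pr[W\subseteq\Lambda]\le160^{-|W|}$ for every set $W$.

**Lemma 4.2.** *From $G$ one can construct in polynomial time a conflict system, with each variable in at most $J$ conflicts, that has the following properties.*

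*(a) If it has a solution, then $G$ is 3-colorable.*

*(b) If $G$ is 3-colorable, there is a random solution $w$ for which the following holds. For any sparse $\Lambda$ independent of $w$, a randomized polynomial time algorithm given only $G$ and $\Lambda$ reproduces the distribution of $(\Lambda,w|_\Lambda)$ within distance $o(1)$.*

**Proof:** Let $z=|V(G)|$ and $\ell=4z$. For each node $x$ of $G$, create a directed path $Q_x$ with $16\ell$ arcs. All these paths share their first vertex and their last vertex. Call these two vertices *pinned*.

For each edge $xy$, create a grid on $\{0,\dots,8\ell\}^2$ with arcs pointing right and up. Identify its bottom and right sides with $Q_x$, and its left and top sides with $Q_y$. Its *central* square is the unit square with lower left corner $(4\ell,4\ell)$.

Arcs carry elements of the symmetric group $\mathrm{Sym}(3)$. For a unit square, let $\alpha$ be the product along its bottom and right arcs, and $\beta$ the product along its left and top arcs. Require $\alpha\beta^{-1}$ to be a 3-cycle in central squares and the identity in all other squares.

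The variables are the unit squares, and their values are the admissible ways to fill their four arcs. A central square has $432$ values. Any other square has $216$, and we list each twice. Two values conflict if they disagree on a shared arc. A square shares arcs with at most $12$ others, which gives the bound $J$.

**Part (a):** Push $Q_x$ across the grid to $Q_y$, one square at a time. The product along the path changes only at the central square. Hence the product along $Q_x$, times the inverse of the product along $Q_y$, is a 3-cycle. Adjacent nodes thus receive distinct elements of the same coset of $\mathrm{Alt}(3)$. This 3-colors each component of $G$.

**Part (b):** Take a proper coloring $\chi:V(G)\to\mathrm{Alt}(3)$. In the grid of $xy$, consider the arcs leaving the quadrant $\{(i,j):i,j\le4\ell\}$, and call them *cut arcs*. Let $b=\chi(x)$ on the horizontal cut arcs, $b=\chi(y)$ on the vertical ones, and $b=1$ elsewhere. This is consistent on the shared paths and meets all the requirements.

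To *transform* $b$ by a function $\phi$ on the vertices means to replace $b(u\to v)$ by $\phi(u)^{-1}b(u\to v)\phi(v)$. This conjugates each $\alpha\beta^{-1}$, so it preserves the requirements. Obtain $w$ by transforming $b$ with $\phi=1$ at the pinned vertices and with independent uniform $\phi$ elsewhere. For duplicated values, use the first copy.

Call two squares adjacent if they share an unpinned vertex. Each square has at most $28$ neighbors, so it lies in at most $(28e)^z\le80^z$ connected sets of $z$ squares. Since $\Lambda$ is sparse, it contains such a set with probability at most $z^{O(1)}2^{-z}$. Assume that it does not.

Divide the arcs of the squares in $\Lambda$ into *pieces*, connected through unpinned vertices. Each piece has fewer than $\ell$ arcs, and the values on different pieces are independent. The distribution on a piece is unchanged if $b$ is first transformed at unpinned vertices. There are two cases.

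*Case 1: The piece lies in the interior of one grid.* Transform by $\chi(y)$ on the quadrant and by $1$ elsewhere. Only the horizontal cut arcs remain nontrivial, and they carry the 3-cycle $\chi(y)^{-1}\chi(x)$. A constant transformation turns this into $(1\,2\,3)$. The result does not depend on $\chi$.

*Case 2: The piece meets the boundary of a grid.* We show that $b$ can be replaced by $1$ on the piece. This is clear if the piece has no cut arc.

Otherwise, transposing the grid if necessary, it contains an arc $(4\ell,j_0)\to(4\ell+1,j_0)$ with $j_0\le4\ell$, in a grid whose bottom side lies on $Q_x$. The boundary is fewer than $\ell$ steps away, so $j_0<\ell$. View all grids containing $Q_x$ with $Q_x$ at the bottom. The piece stays within the region $3\ell\le i\le5\ell+1$, $j\le2\ell$ of these grids. There we have $b(u\to v)=\psi(u)^{-1}\psi(v)$, where $\psi=\chi(x)$ for $i>4\ell$ and $\psi=1$ otherwise. This proves the claim.

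In both cases, the algorithm samples the piece by randomly transforming known values. ∎

## 5 Hardness Under Cannot-Link Constraints

### 5.1 Overview

Lemma 4.2 tolerates little leakage, whereas we must reveal almost every label. We will encode each variable so that changing its value relabels points only along one path of a tree. At each step of the path, any of $\Omega(k)$ points could be the one that changes. When $kq\rho$ is large, the lists usually leave so many such paths available that they say almost nothing about the value.

Put $\theta=q\rho$. Fix an absolute constant $\delta>0$ with $(J+1)\sqrt{r\delta}\le1/160$, and define
$$h=\Big\lfloor \frac{k}{4(r+1)(r+4)}\Big\rfloor,\qquad g=\Big(1+\frac1{h\theta}\Big)^J.$$
There is an absolute constant $\kappa$ such that $k\theta\ge\kappa$ implies $h\ge1$ and $g\le1+\delta^2/4$. Assume that $k\theta\ge\kappa$, and choose a constant $D\ge1$ with

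$$(g/2)^D\,\theta^{-(2J+r)}\le\delta^2/2. \tag{2}$$

### 5.2 Construction of the Instance

Start from the conflict system of Lemma 4.2. Let $T$ be the complete $(r+1)$-ary tree of depth $D$. If $T$ has $I$ internal nodes, it has $rI+1$ leaves.

1. **References.** Create $k$ reference points, pairwise joined by CL-constraints. They name the labels. We restrict any other point to a set of allowed labels by joining it to the remaining references with CL-constraints.

2. **Selectors.** Reserve labels $\langle a,i\rangle$ for $a\in[r]$ and $i\in[r+1]$. For each variable $x$ and each leaf of $T$, create a selector point. Its allowed labels are $\langle a,i\rangle$, $a\in[r]$, where $i$ is the position of the leaf among its siblings.

3. **Trees.** For each conflict $e$ and each $(x,a)\in e$, create a copy of $T$, called an $(x,a)$-tree. Make the two roots the children of a new node, the *hub* of $e$. Each non-hub node $\nu$ has a *group* of $2h_\nu+1$ points, where $h_\nu=h$ for internal nodes and $h_\nu=0$ for leaves.

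4. **Palettes.** A hub has a palette of $2h+1$ labels. An internal node $\nu$ has a palette of $h+2+\sum_\mu h_\mu$ labels, where $\mu$ ranges over its children. A leaf in position $i$ of an $(x,a)$-tree has the palette $\{\langle a,i\rangle\}$. A point in the group of $\nu$ may use the palette of $\nu$, in which case it is **down**, or the palette of the parent of $\nu$, in which case it is **up**.

5. **Constraints.** For each hub or internal node, join all points in its own group (if any) and its children's groups by pairwise CL-constraints. Join each leaf point by a CL-constraint to the selector of the same variable and leaf.

The palettes of hubs and internal nodes are taken from $3(r+1)$ disjoint sets of $(r+2)h+2$ unreserved labels. The set used by a node is determined by its depth modulo three and its position among its siblings. Hubs have depth $-1$ and position $1$. Thus the palettes of a node, its parent and its children are pairwise disjoint. By the choice of $h$, at most $k$ labels are needed.

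**Lemma 5.1.** *If these constraints can be satisfied with $k$ labels, the conflict system has a solution.*

**Proof:** Let the group of $\nu$ have $h_\nu+u_\nu$ points up. The users of a palette have distinct labels. At an internal node this gives
$$(h+1-u_\nu)+\sum_\mu(h_\mu+u_\mu)\le h+2+\sum_\mu h_\mu,$$
that is, $u_\nu\ge\sum_\mu u_\mu-1$. At a hub, it shows that the numbers $u$ of the two roots sum to at most one.

Among the $rI+1$ selectors of $x$, at least $I+1$ use labels with the same first coordinate $a$. Put $w(x)=a$. In every $(x,a)$-tree, the corresponding leaf points must be up. Summing the inequalities over the internal nodes gives $u_{\rm root}\ge(I+1)-I=1$. The inequality at the hubs now shows that $w$ avoids every conflict. ∎

### 5.3 A Random Feasible Labeling

We first make three kinds of uniformly random choices, which do not depend on any solution. Denote them collectively by $\Omega$.

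- **Marks.** For each variable $x$ and each internal node of $T$, mark the children bijectively with $[r]\cup\{*\}$. All trees of $x$ use these marks. Following $*$ from the root gives the *special path* of $x$.

- **Roles.** Split the group of each node $\nu$ into $h_\nu$ *upper* points, $h_\nu$ *lower* points and one *pivot*.

- **Tickets.** At an internal node $\nu$ of an $(x,a)$-tree, issue a ticket to each lower point of $\nu$, to each upper point of a child, and to the pivot of the child marked $a$. Issue one more ticket, shared by the pivots of $\nu$ and of its $*$-child. At a hub, issue a ticket to each upper point of the two roots, and one ticket shared by their pivots. At each of these nodes, match the tickets bijectively with the palette.

An assignment $w$ now determines a labeling $\sigma_w$. For the variable $x$, give the root of $T$ the value $w(x)$. A child marked $a$ has value $a$, and a child marked $*$ inherits its parent's value. A selector takes the label $\langle a,i\rangle$, where $a$ is the value of its leaf.

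Upper points are up and lower points are down. A pivot in an $(x,a)$-tree is up exactly when its node has value $a$. A point using the palette of a hub or internal node takes the label of its ticket there. The reference points take the labels $1,\dots,k$.

The shared ticket of an internal node has exactly one user. If $w$ is a solution, the shared ticket of a hub has at most one. Also, a leaf point is up whenever its selector takes the label in the leaf's palette. Hence $\sigma_w$ is feasible for every solution $w$.

Only the pivots on special paths, and the selectors at their ends, have labels that depend on $w$. Call these points **mobile**.

**Lemma 5.2.** *Fix a solution $w$ and condition on $\sigma_w$. Each $*$-child is uniform among the two children that have their parent's value. Each internal pivot is uniform among the $h+1$ points on the majority side (up or down) of its group. These choices are independent, and together with $\sigma_w$ they determine $\Omega$. The same holds for the points of a single variable with any fixed value.*

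**Proof:** The selectors show the values of the leaves. The value of an internal node is the one repeated among its children. Any combination of the stated choices then determines all marks and roles. The labels determine all tickets, with an unused hub ticket receiving the leftover label. So each combination corresponds to exactly one outcome of $\Omega$, and all outcomes are equally likely. ∎

### 5.4 Simulating the Lists

We generate lists from independent bits. Each point $v$ has a bit $H_v$ with mean $q$, and bits $B_{v,c}$ with mean $\rho$ for $c\in[k]$. To **force** a set of bits means to set them to one and draw the others independently. The $(q,\rho)$-lists of $\sigma$ are obtained by forcing the bits $B_{v,\sigma(v)}$ and putting

$$L(v)=\{c:B_{v,c}=1\}\ \text{ if }H_v=1,\qquad L(v)=\{\sigma(v)\}\ \text{ if }H_v=0. \tag{3}$$

The simulator will force the bits needed for all values of a variable at once. The next lemma removes the resulting bias exactly, at the cost of occasionally asking for the true value.

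**Lemma 5.3.** *Consider finitely many bits with positive means $p_i$. Let a finite random variable $\omega$ determine a set $R^*$ of bits, and subsets $R_a\subseteq R^*$ for the scenarios $a$ in a finite set $\Sigma$. Suppose that for every $a$,*

$$\mathbb E\prod_{i\in(R^*(\omega)\cap R^*(\omega'))\setminus R_a}\frac1{p_i}\ \le\ 1+\delta^2, \tag{4}$$

*where $\omega'$ is an independent copy of $\omega$ conditioned on $R_a$. Then there is a procedure that receives $\omega$, outputs the bits, and has the following properties.*

*(i) It asks for the scenario with probability at most $|\Sigma|\delta$, over $\omega$ and its own coins. If it does not ask, all bits of $R^*$ equal one.*

*(ii) In scenario $a$, conditioned on $R_a$, its output has exactly the distribution obtained by forcing $R_a$.*

**Proof:** Draw a vector $\xi$ by forcing $R^*$. Write $P_a$ for the distribution obtained by forcing $R_a$. Conditioned on $R_a$, the density of $\xi$ with respect to $P_a$ is
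$$Z_a(\xi)=\mathbb E\Big[\prod_{i\in R^*\setminus R_a}\frac{\xi_i}{p_i}\ \Big|\ R_a\Big].$$
Let $\mathbb E_a$ average over $R_a$ and over $\xi$ drawn from $P_a$. Then $\mathbb E_aZ_a=1$, and $\mathbb E_aZ_a^2$ is the left side of (4).

Keep $\xi$ with probability $\min\{1,\min_a1/Z_a(\xi)\}$. The probability of rejection is at most
$$\sum_a\mathbb E_a\big[Z_a(1-1/Z_a)_+\big]=\sum_a\mathbb E_a(Z_a-1)_+\le|\Sigma|\delta.$$

Conditioned on $R_a$, the measure of the kept vectors has density at most $Z_a\min\{1,1/Z_a\}\le1$ with respect to $P_a$. On rejection, ask for $a$ and sample from the normalized difference between $P_a$ and this measure. ∎

We divide the bits of the non-reference points into blocks.

- The **hub block** of a conflict contains $H_v$ and $B_{v,c}$ for $v$ in the two root groups and $c$ in the hub's palette. Its data $\omega$ consist of the roles in these groups and the hub's tickets. Its three scenarios specify which root pivot, if any, is up.

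- The **variable block** of $x$ contains all remaining bits of the selectors and tree points of $x$. Its data $\omega$ are the remaining choices for $x$, and its scenarios are the $r$ values of $x$. We apply Lemma 5.3 to it separately for each value of the adjacent hub data.

In either kind of block, $R_a$ consists of the bits $B_{v,c}$ of the block for which $v$ has label $c$ in scenario $a$. The set $R^*$ consists of all the $R_a$, together with the block's bits $H_v$ for mobile points $v$.

**Lemma 5.4.** *Every block satisfies (4).*

**Proof:** Call the bits of $R^*\setminus R_a$ *extra*.

**Part 1: Hub blocks.** The extra bits are the $H$-bit and at most one $B$-bit of each pivot. By the counting in Lemma 5.2, given $R_a$ the two pivots are independent, and each is uniform among $h+1$ points. So the left side of (4) is at most $(1+1/(h\theta))^2\le g$.

**Part 2: Variable blocks.** The hub data and $R_a$ determine the labels $\sigma$ of all points of $x$. By Lemma 5.2, the special paths of $\omega$ and $\omega'$ are independent walks with two choices at each step. Their last common node has depth $j$ with probability $2^{-j-1}$ for $j<D$, and with probability $2^{-D}$ for $j=D$.

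Consider one $(x,b)$-tree. Let $v_0,\dots,v_D$ be the pivots on the special path of $\omega$. For $1\le i\le D$, charge two extra bits to $v_i$. One is $H_{v_i}$, and the other arises from the ticket shared by $v_{i-1}$ and $v_i$. We claim that neither bit is extra for $\omega'$ unless $v_i$ is also a mobile pivot of $\omega'$. This is clear for $H_{v_i}$. For the other bit there are two cases.

- If $b\ne a$, the pivots on the path are down, and the bit is $B_{v_i,\sigma(v_{i-1})}$. Only mobile points have extra bits, so the claim follows.

- If $b=a$, they are up, and the bit is $B_{v_{i-1},\sigma(v_i)}$. If it is extra for $\omega'$, then $\sigma(v_i)$ is also the label of that node's shared ticket under $\omega'$. The only user of this label in that palette is $v_i$, so the claim follows again.

The two charged bits contribute a factor of at most $1/\theta$. At each internal non-root node common to both paths, the pivots agree with probability $1/(h+1)$, independently over nodes and trees. The variable $x$ has at most $J$ trees. Each such depth therefore contributes an expected factor of at most $g$.

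It remains to account for the bits charged to leaves, the bits of the leaves' own palettes, and the bits of the mobile selector. These can be common only if $j=D$, and they contribute at most $\theta^{-(2J+r)}$. By (2), the left side of (4) is at most
$$\sum_{j\ge0}2^{-j-1}g^j+(g/2)^D\theta^{-(2J+r)}\ \le\ \frac1{2-g}+\frac{\delta^2}2\ \le\ 1+\delta^2.\qquad∎$$

**Lemma 5.5.** *If $q,\rho$ are rational and $kq\rho\ge\kappa$, the construction is a masked reduction for $(k,q,\rho)$.*

**Proof:** Condition (a) of Definition 4.1 follows from Lemmas 5.1 and 4.2(a).

For condition (b), the simulator draws $\Omega$ and runs the procedure of Lemma 5.3 on every block, with independent coins. Let $\Lambda$ consist of each variable whose block asks, and both variables of each hub block that asks. Suppose for the moment that the questions are answered from a fixed solution $w$.

*The bits have the correct distribution.* Condition on $\sigma_w$, on all hub data, and on the coins of the hub blocks. The data of the variable blocks are then independent, and each has its conditional distribution given its hub data and $R_{w(x)}$. By Lemma 5.3(ii), their outputs have the required product distribution. This distribution depends only on $\sigma_w$. So, given $\sigma_w$, these outputs are independent of the hub outputs.

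Now condition on $\sigma_w$ alone. By Lemma 5.2, the hub data are independent, and each has its conditional distribution given its own forced set. Lemma 5.3(ii) shows that the hub outputs are also correct.

*The lists can be computed.* Rule (3) needs the label of $v$ only when $H_v=0$. In that case, either the block containing $H_v$ has asked, or $v$ is not mobile. Either way, the label is known. The lists of the reference points are sampled directly.

*The set $\Lambda$ is sparse.* Hub blocks ask independently, each with probability at most $3\delta$. Given all hub data and hub coins, variable blocks ask independently, each with probability at most $r\delta$. Each variable is involved in at most $J+1$ blocks, and each block involves at most two variables. Hence
$$\Pr[W\subseteq\Lambda]\le(J+1)^{|W|}(r\delta)^{|W|/2}\le160^{-|W|}.$$

The set $\Lambda$ is determined before any question is answered. We may therefore take $w$ to be the random solution of Lemma 4.2, and obtain the answers from that lemma's algorithm. This changes the output by distance $o(1)$.

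Finally, every block has constant size. Its procedure is a fixed table of rational probabilities, which can be sampled in polynomial time with negligible error. ∎

**Theorem 5.1.** *There are absolute constants $\kappa$ and $c$ for which the following hold, even when $C$ contains only CL-constraints.*

*(a) For fixed $k$ and rational $q,\rho\in(0,1]$ with $kq\rho\ge\kappa$, it is hard to satisfy $C$ given $(q,\rho)$-lists.*

*(b) For fixed $k>e^c$, AF is hard when $m\le\frac14kn(\ln k-c)$.*

**Proof:** Part (a) follows from Lemmas 5.5 and 4.1. For part (b), put $c=\ln(4\kappa)$ and choose a rational $p$ with $\sqrt{\kappa/k}\le p\le2\sqrt{\kappa/k}<1$. Apply the same lemmas with $q=\rho=p$. Here $t=\ln(1/p)\ge\frac12(\ln k-c)$. ∎

## 6 Few Clusters and More General Forms of Constraints

The constants in Theorem 5.1 are large. A simpler argument gives a linear lower bound for every $k\ge3$. It also shows why we restricted $C$ to pairwise constraints.

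**Theorem 6.1.** *(a) For each $k\ge3$, there is $d_k>0$ such that AF is hard for $m\le d_kn$.*

*(b) Let $k=2$, and allow $C$ to be a conjunction of disjunctions of CL-constraints. Then AF is hard for $m\le dn$, for every constant $d$.*

**Proof:** Write the conflict system of Lemma 4.2 as a Boolean formula with a bit for each pair $(x,a)$. Use one clause for each variable, stating that it has some value, and one clause for each conflict. We give masked reductions with $q=\rho=p$ and apply Lemma 4.1.

**Part (a):** Split the long clauses, apply the standard reduction to 3-coloring [Cormen et al. 2001, Problem 34-3], and add $k-3$ points joined to all others. Every gadget has constant size and can be colored as a function of its own bits. Thus each label depends on at most two variables, and each variable affects at most $M$ points, for an absolute constant $M$.

A list equals $[k]$ with probability $p^k$, whatever the label. The simulator first decides which lists equal $[k]$. It then asks for the variables affecting the other points, and samples their lists conditioned on not being $[k]$. Here $\Pr[W\subseteq\Lambda]\le M^{|W|}(1-p^k)^{|W|/2}$. So $\Lambda$ is sparse for a rational $p<1$ close enough to one.

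**Part (b):** Take a rational $p$ with $0<p<e^{-d}$. Create two reference points joined by a CL-constraint. Represent each bit by $j$ points, as the parity of the number of them that have label $1$. The statement that a point has a given label is a CL-constraint to the other reference. Each clause therefore becomes a CNF of CL-constraints of constant size.

Choose the labels uniformly subject to the parities. If one of the $j$ points of a bit is open, the labels of its settled points are independent and uniform. The simulator therefore asks for a variable only if all $j$ points of one of its bits are settled. These events are independent over the variables and have probability at most $r(1-p^2)^j$. So $\Lambda$ is sparse for a large enough constant $j$. ∎

## 7 Summary and Conclusions

For a fixed number of balanced classes, a linear number of label-generated constraints makes every previously chosen, consistent collection of ML and CL constraints efficiently satisfiable with high probability. This happens long before the ML-components absorb all the points. Assuming **NP** ≠ **RP**, the number required is $(\frac14+o(1))\,kn\ln k$, where $o(1)$ vanishes as $k$ grows. For revealed labels, the largest fraction that can be withheld is of order $1/k$.

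Some gaps remain. Our two bounds on $m$ differ by $O(kn\ln\ln k)$, the constant $\kappa$ is very large, and the exponent of the running time grows with $k$. The results concern feasibility only and give no guarantee on a clustering objective.

## References

[Ajtai 2011] Ajtai, M., "Secure Computation with Information Leaking to an Adversary", *Proc. STOC*, 2011.

[Alon and Kahale 1997] Alon, N. and Kahale, N., "A Spectral Technique for Coloring Random 3-Colorable Graphs", *SIAM J. Computing*, Vol. 26, 1997.

[Ananth et al. 2018] Ananth, P., Ishai, Y. and Sahai, A., "Private Circuits: A Modular Approach", *Proc. CRYPTO*, 2018.

[Arias-Castro et al. 2008] Arias-Castro, E., Candès, E., Helgason, H. and Zeitouni, O., "Searching for a Trail of Evidence in a Maze", *Annals of Statistics*, Vol. 36, 2008.

[Attias et al. 2025] Attias, I., Gao, X. and Reyzin, L., "Learning-Augmented Algorithms for Boolean Satisfiability", arXiv:2505.06146, 2025.

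[Basu et al. 2002] Basu, S., Banerjee, A. and Mooney, R., "Semi-supervised Clustering by Seeding", *Proc. ICML*, 2002.

[Blum and Spencer 1995] Blum, A. and Spencer, J., "Coloring Random and Semi-Random k-Colorable Graphs", *J. Algorithms*, Vol. 19, 1995.

[Cohen-Addad et al. 2024] Cohen-Addad, V., d'Orsi, T., Gupta, A., Lee, E. and Panigrahi, D., "Learning-Augmented Approximation Algorithms for Maximum Cut and Related Problems", *Proc. NeurIPS*, 2024.

[Cormen et al. 2001] Cormen, T., Leiserson, C., Rivest, R. and Stein, C., *Introduction to Algorithms*, Second Edition, MIT Press, 2001.

[Davidson and Ravi 2007] Davidson, I. and Ravi, S. S., "The Complexity of Non-Hierarchical Clustering with Instance and Cluster Level Constraints", *Data Mining and Knowledge Discovery*, Vol. 14, 2007.

[Duc et al. 2014] Duc, A., Dziembowski, S. and Faust, S., "Unifying Leakage Models: From Probing Attacks to Noisy Leakage", *Proc. EUROCRYPT*, 2014.

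[Erdős and Rényi 1960] Erdős, P. and Rényi, A., "On the Evolution of Random Graphs", *Publ. Math. Inst. Hungar. Acad. Sci.*, Vol. 5, 1960.

[Feige and Kilian 2001] Feige, U. and Kilian, J., "Heuristics for Semirandom Graph Problems", *J. Computer and System Sciences*, Vol. 63, 2001.

[Garey et al. 1976] Garey, M., Johnson, D. and Stockmeyer, L., "Some Simplified NP-Complete Graph Problems", *Theoretical Computer Science*, Vol. 1, 1976.

[Kilian 1988] Kilian, J., "Founding Cryptography on Oblivious Transfer", *Proc. STOC*, 1988.

[Krzakala and Zdeborová 2009] Krzakala, F. and Zdeborová, L., "Hiding Quiet Solutions in Random Constraint Satisfaction Problems", *Physical Review Letters*, Vol. 102, 2009.

[Monien and Speckenmeyer 1985] Monien, B. and Speckenmeyer, E., "Solving Satisfiability in Less Than $2^n$ Steps", *Discrete Applied Mathematics*, Vol. 10, 1985.

[Paturi et al. 2005] Paturi, R., Pudlák, P., Saks, M. and Zane, F., "An Improved Exponential-Time Algorithm for k-SAT", *J. ACM*, Vol. 52, 2005.

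[Wagstaff et al. 2001] Wagstaff, K., Cardie, C., Rogers, S. and Schroedl, S., "Constrained K-means Clustering with Background Knowledge", *Proc. ICML*, 2001.
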